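# How far does evidence travel after pseudo-moment matching? A Kesten–Stigum threshold for tree-reweighted inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Wainwright, Jaakkola and Willsky proposed fitting a Markov random field by pseudo-moment matching, and then processing new observations by tree-reweighted (TRW) inference. We ask whether this procedure can create long-range dependence that is present neither in the data nor in any of the trees being combined. Let $D\ge3$ be an integer bound on the expected tree degree, and let $\rho$ bound the strength of the edge marginals. We prove that the influence of an observation vanishes with distance, uniformly over all graphs, alphabets and data, if and only if $(D-1)\rho^2\le1$. Below this threshold, the worst-case influence at distance $n$ has exact order $(\rho\sqrt{D-1})^n$. Above it, observing one spin can bias an arbitrarily distant, independent spin by a constant amount. This happens with infinite data, a correctly specified planar model, and tree weights that maximize the likelihood bound.

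## 1 Introduction

A fitted graphical model is used by conditioning it on new evidence. In the method of Wainwright, Jaakkola and Willsky [13], one convex combination of spanning trees serves for both fitting and conditioning. When there is no evidence, the errors of the two steps cancel and the empirical marginals are reproduced. Their experiments suggest that the method also responds stably to evidence. They leave open the nature of its bias, and the role of the tree weights.

This paper concerns the range of that response. In a single tree, the effect of one observation is attenuated at every edge, so it decays exponentially however strong the interactions are. Does a convex combination of trees inherit this property?

Earlier work provides sufficient conditions for stability. Wainwright [12] proved that TRW pseudomarginals are Lipschitz in the parameters, a bound in which distance plays no part. London, Huang and Getoor [8] obtained strong convexity independent of the graph size when the edge contraction coefficients are of the order of the inverse degree. Roosta, Wainwright and Sastry [9] gave conditions under which the message updates contract. For binary variables with arbitrary node potentials, their row-sum condition also requires the degree times the edge strength to be small. We know of no earlier threshold for the decay of TRW influence, or example in which the influence of one observation fails to decay.

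We show that the relevant quantity is the degree times the *square* of the edge strength. The critical value $(D-1)\rho^2=1$ is the Kesten–Stigum threshold [7], which determines when the root of an Ising model on a regular tree can be estimated from all of its leaves [1]. Here it governs the influence of one node on one other node, on graphs with arbitrary cycles. Above the threshold, the local consistency constraints force two independent trees to agree on their estimates of their roots.

Section 2 fixes notation and states the main theorem. Section 3 proves the upper bounds, and Section 4 gives the construction behind the lower bounds. Section 5 draws consequences for the choice of weights, and Section 6 discusses what remains open.

## 2 Notation and background

**Tree weights:** Let $G=(V,E)$ be a finite connected graph, with a finite alphabet at each node. Fix a distribution over spanning trees $\mathcal T$, and let $\mu_{st}=\Pr\{(s,t)\in\mathcal T\}$. The expected tree degree of $s$ is $D_s=\sum_t\mu_{st}$.

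**Pseudo-moment matching:** Given strictly positive, consistent marginals $\bar P_s,\bar P_{st}$, the estimator of [13] is

$$
\hat\theta_s=\log\bar P_s,\qquad \hat\theta_{st}=\mu_{st}\log\frac{\bar P_{st}}{\bar P_s\bar P_t}.
$$

Evidence is a collection $\delta=\{\delta_s\}$ of real-valued node potentials. Exact observations are limits of such potentials. TRW inference returns the minimizer $\mathbf T(\delta)$ of

$$
-\sum_sH(T_s)+\sum_{(s,t)}\mu_{st}I(T_{st})-\mathbf T\cdot(\hat\theta+\delta) \tag{1}
$$

over locally consistent pseudomarginals, where $H$ is entropy and $I$ is mutual information. By construction $\mathbf T(0)=\bar P$. Edges of weight zero have no effect on the problem, so we delete them. This can only increase distances.

**Edge strength:** Define

$$
\rho_{st}=\tanh\Big(\frac14\max_{j,j',k,k'}\log\frac{\bar P_{st}(j,k)\,\bar P_{st}(j',k')}{\bar P_{st}(j,k')\,\bar P_{st}(j',k)}\Big).
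$$

For unbiased $\pm1$ spins, this is the absolute correlation $|\mathbb E\,x_sx_t|$. Throughout, $D\ge2$ and $\rho\in(0,1)$ satisfy $D_s\le D$ and $\rho_{st}\le\rho$ for all nodes and edges. We write

$$
q=D-1,\qquad \kappa=\rho\sqrt q .
$$

**Influence:** Let $\Lambda_n(D,\rho)$ be the supremum of $\|T_s(\delta)-T_s(\delta')\|_1$ over all such graphs, alphabets, weights and data, and over all $\delta,\delta'$ that differ at a single node at distance at least $n$ from $s$.

**Theorem 1.** *Let $D\ge3$ be an integer. There are constants $c,C>0$, depending only on $D$ and $\rho$, such that the following hold for all $n\ge3$.*

*(a) If $\kappa<1$, then $c\,\kappa^n\le\Lambda_n\le 2\pi(1-\kappa)^{-2}\kappa^n$.*

*(b) If $\kappa=1$, then $c/n\le\Lambda_n\le C/\log\log n$.*

*(c) If $\kappa>1$, then $\Lambda_n\ge\min\{\tfrac12,\tfrac1{20}(\kappa^2-1)\}$.*

*The upper bounds hold for every real $D\ge2$.*

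## 3 Decay of influence up to the threshold

We first compute the linear response to evidence, and show how to pass from it to evidence of any size. We then bound the response for $\kappa<1$ and for $\kappa=1$.

### 3.1 Basic set-up

**Lemma 1 (Positivity).** *Every minimizer of (1) is strictly positive. This remains true if some node pseudomarginals are held at strictly positive values.*

*Proof.* The entropy term $\sum H-\sum\mu I$ equals $\mathbb E_{\mathcal T}H(p_{\mathcal T}[\mathbf T])$, where $p_{\mathcal T}[\mathbf T]$ is the distribution of largest entropy with the prescribed marginals on $\mathcal T$.

Suppose that a feasible $\mathbf T^0$ has a zero entry. Then it has one on some edge. Take a strictly positive feasible $\mathbf T^1$, for instance one of product form. At $(1-\varepsilon)\mathbf T^0+\varepsilon\mathbf T^1$, each tree entropy is at least
$$H\big((1-\varepsilon)p_{\mathcal T}[\mathbf T^0]+\varepsilon p_{\mathcal T}[\mathbf T^1]\big).$$
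The right derivative of this expression at zero is never $-\infty$, and it is $+\infty$ when $\mathcal T$ contains the edge in question. So $\mathbf T^0$ is not optimal. $\square$

**Eliminating the edges:** Minimizing (1) over the edge variables leaves $\Psi-\sum_sT_s\cdot\delta_s$, where

$$
\Psi=-\sum_s\big[(1-D_s)H(T_s)+T_s\cdot\hat\theta_s\big]+\sum_{(s,t)}\mu_{st}R_{st}(T_s,T_t).
$$

Here $R_{st}$ is the minimum of $-H(T_{st})-T_{st}\cdot\hat\theta_{st}/\mu_{st}$ over couplings of $T_s$ and $T_t$. By exponential family duality, $R_{st}$ is smooth on positive marginals. The optimal coupling is

$$
T_{st}(x_s,x_t)=\exp\{\hat\theta_{st}(x_s,x_t)/\mu_{st}+\alpha_s(x_s)+\alpha_t(x_t)\}, \tag{2}
$$

where $\alpha_s,\alpha_t$ depend on the edge, and $\nabla R_{st}=(\alpha_s,\alpha_t)$ up to additive constants. With $M_{ts}=T_se^{-\alpha_s}$, stationarity and marginalization give the TRW fixed point equations

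$$
T_s\propto e^{\hat\theta_s+\delta_s}\prod_tM_{ts}^{\mu_{st}},\qquad
M_{ts}(x_s)\propto\sum_{x_t}e^{\hat\theta_{st}(x_s,x_t)/\mu_{st}}\frac{T_t(x_t)}{M_{st}(x_t)}. \tag{3}
$$

**Linear response:** Write a perturbation as $\dot T_s=T_sf_s$, where $f_s$ lies in the space $L^2_0(T_s)$ of functions with mean zero under $T_s$. Norms and inner products refer to these spaces and their direct sum. Let $C_{st}f_t=\mathbb E_{T_{st}}[f_t\mid x_s]$, so that $C_{st}^*=C_{ts}$. Define

$$
\Sigma_{st}=\begin{pmatrix}I&C_{st}\\ C_{ts}&I\end{pmatrix},\qquad
K=I+\sum_{(s,t)}\mu_{st}\big(\Sigma_{st}^{-1}-I\big), \tag{4}
$$

where each summand acts on the coordinates $s$ and $t$. Hessian formulas of this kind are known for the Bethe and TRW free energies [10, 12, 14]. We derive the version that we need.

**Lemma 2 (Hessian).** *The following hold at all positive node pseudomarginals.*

*(a) $\|C_{st}\|\le\rho$, and the off-diagonal blocks of $K$ satisfy $\|K_{st}\|\le\mu_{st}\rho/(1-\rho^2)$.*

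*(b) The derivative of $\nabla\Psi$ along the perturbation $f$ is $Kf$, up to additive constants.*

*(c) Root every tree at an arbitrary node $r$, and let $p(v)$ be the parent of $v$. Then*

$$
\langle f,Kf\rangle\ge\|f_r\|^2+\mathbb E_{\mathcal T}\sum_{v\ne r}\|f_v-C_{v\,p(v)}f_{p(v)}\|^2. \tag{5}
$$

*In particular $\langle f,Kf\rangle\ge\max_v\|f_v\|^2$, and $\Psi$ is strictly convex.*

*Proof.* (a) Hopf's inequality [6] states that a positive stochastic matrix with largest log cross-ratio $\Delta$ contracts the oscillation $\max f-\min f$ by a factor $\tanh(\Delta/4)$. By (2), $T_{st}$ has the same cross-ratios as $\bar P_{st}$. Applying the inequality twice to an eigenfunction of $C_{st}C_{ts}$ shows that its eigenvalue is at most $\rho^2$. The second claim follows from $K_{st}=-\mu_{st}(I-C_{st}C_{ts})^{-1}C_{st}$.

(b) Differentiate (2) and marginalize. With $\dot\alpha_s,\dot\alpha_t$ centered, this gives $(f_s,f_t)=\Sigma_{st}(\dot\alpha_s,\dot\alpha_t)$. The derivative of $\log T_s$ is $f_s$. Summing these contributions gives (4).

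(c) For an edge with child $v$ and parent $p$, write $C=C_{vp}$. Block inversion shows that the quadratic form of $\Sigma_{vp}^{-1}-I$ is
$$\|(I-CC^*)^{-1/2}(f_v-Cf_p)\|^2-\|f_v\|^2 .$$
Sum over the edges of $\mathcal T$, add $\|f\|^2$, and average over trees. Then use $(I-CC^*)^{-1}\succeq I$. $\square$

Thus the linear response to evidence is $K^{-1}$. To integrate it, we use the Fisher–Rao distance
$$d(T_s,T_s')=2\arccos\sum_j\sqrt{T_s(j)T'_s(j)} .$$
In this metric a path has speed $\|f_s\|$, geodesics between positive distributions stay positive, and $\|T_s-T_s'\|_1\le d(T_s,T_s')\le\pi$. For $A\subseteq V$, put $d_A=(\sum_{s\in A}d(T_s,T'_s)^2)^{1/2}$.

**Lemma 3 (Finite evidence).** *Suppose that $K\preceq bI$ and $\|(K^{-1})_{AB}\|\le\varepsilon$ at all positive node pseudomarginals. If $\delta=\delta'$ outside $B$, then $\mathbf T(\delta)$ and $\mathbf T(\delta')$ satisfy $d_A\le b\varepsilon\,d_B$.*

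*Proof.* Move the pseudomarginals on $B$ along the geodesic between their two values, and minimize over the others. By Lemmas 1 and 2 and the implicit function theorem, this gives a smooth path from $\mathbf T(\delta)$ to $\mathbf T(\delta')$. Stationarity outside $B$ shows that its velocity $f$ satisfies $Kf=g$ with $g$ supported on $B$. Now
$$\|g\|^2\le b\langle g,K^{-1}g\rangle\le b\|g\|\,\|f_B\| .$$
Hence $\|f_A\|\le\varepsilon\|g\|\le b\varepsilon\|f_B\|$. Integrate along the path. $\square$

### 3.2 Below the threshold

For exact inference on one tree, it is known that spectral bounds on influences can hold beyond the range of row-sum bounds [2]. The next lemma gives such a bound for every mixture of trees, in terms of expected degrees only.

**Lemma 4 (Spectrum).** *For every $\kappa$ we have $K\preceq\frac{(1+\kappa)^2}{1-\rho^2}I$. If $\kappa<1$, we also have $K\succeq\frac{(1-\kappa)^2}{1-\rho^2}I$.*

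*Proof.* Root the trees, and list the child coordinate of each edge first. For $L>0$ we have $2|\langle x,C_{vp}y\rangle|\le L\|x\|^2+(\rho^2/L)\|y\|^2$. Therefore

$$
\operatorname{diag}(1-L,\;1-\rho^2/L)\preceq\Sigma_{vp}\preceq\operatorname{diag}(1+L,\;1+\rho^2/L).
$$

Use $L=(\kappa+\rho^2)/(1+\kappa)\in(\rho^2,1)$ on the left. When $\kappa<1$, use $L=(\kappa-\rho^2)/(1-\kappa)>0$ on the right. Inverting gives

$$
-\operatorname{diag}(a_-,b_-)\preceq\Sigma_{vp}^{-1}-I\preceq\operatorname{diag}(a_+,b_+),
\qquad
a_\pm=\frac{\kappa\pm\rho^2}{1-\rho^2},\quad b_\pm=\frac{\rho^2(1\pm\kappa)}{\kappa(1-\rho^2)} .
$$

Since $\kappa\ge\rho$, we have $a_\pm\ge b_\pm\ge0$. Each node has at most one parent and expected degree at most $q+1$. After summing over edges and averaging over trees, its total coefficient is therefore at most $a_\pm+qb_\pm$. Finally,
$$1\pm(a_\pm+qb_\pm)=\frac{(1\pm\kappa)^2}{1-\rho^2}.\qquad\square$$

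We convert these bounds into decay by the polynomial method of Demko, Moss and Smith [4]. Related arguments have been applied to general graph-structured programs [11].

**Theorem 2.** *Let $\kappa<1$, and let $A,B\subseteq V$ be at distance at least $n\ge1$. If $\delta=\delta'$ outside $B$, then*

$$
d_A\big(\mathbf T(\delta),\mathbf T(\delta')\big)\le\frac{2\kappa^n}{(1-\kappa)^2}\;d_B\big(\mathbf T(\delta),\mathbf T(\delta')\big).
$$

*Proof.* We use a theorem of Chebyshev (see [4]). For $0<a<b$, some polynomial $P$ of degree at most $n-1$ satisfies

$$
\sup_{x\in[a,b]}\Big|\frac1x-P(x)\Big|=\frac{(\sqrt a+\sqrt b)^2}{2ab}\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^n .
$$

Take $a$ and $b$ to be the two bounds of Lemma 4. The right side then equals $2\kappa^n/(b(1-\kappa)^2)$. Since $K$ couples only neighbors, $P(K)_{AB}=0$. Hence the same quantity bounds $\|(K^{-1})_{AB}\|$, and Lemma 3 applies. $\square$

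Taking $A$ and $B$ to be single nodes gives the upper bound in Theorem 1(a).

### 3.3 At the threshold

When $\kappa=1$, Lemma 4 provides no spectral gap. We replace the gap by a Hardy inequality on the level sets of the response. In this subsection, $C$ denotes constants that depend only on $D$ and $\rho$.

**Lemma 5 (Critical response).** *If $\kappa=1$ and $s,t$ are at distance at least $n\ge3$, then $\|(K^{-1})_{st}\|\le C/\log\log n$.*

*Proof.* Let $g$ be a unit vector supported at $t$. Put $f=K^{-1}g$ and $a_v=\|f_v\|$. By Lemma 2(c), $\max_va_v^2\le\langle f,Kf\rangle\le a_t$. Hence $\langle f,Kf\rangle\le1$ and all $a_v\le1$. In particular, we may assume that $n$ is large.

Define $\ell_v\in[1,\infty]$ by $a_v=\rho^{\ell_v-1}$. We first prove that

$$
\sum_va_v^2/\ell_v^2\le C. \tag{6}
$$

For $k\ge0$, let $J_k=(\rho^{k+1},\rho^k]$, and let $b_k(v)$ be the length of $[0,a_v]\cap J_k$. Fix a root $r$. In each tree, let $\xi_k(v)$ be the length of $(\rho a_{p(v)},a_v]\cap J_k$ for $v\ne r$, and let $\xi_k(r)=b_k(r)$. Quantities with index $-1$ are zero. Scaling the intervals by $\rho$ shows that

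$$
b_k(v)\le\rho\,b_{k-1}(p(v))+\xi_k(v)\qquad(v\ne r).
$$

Put $\beta_k^2=\sum_vb_k(v)^2$ and $\eta_k^2=\mathbb E_{\mathcal T}\sum_v\xi_k(v)^2$. We have $\sum_k\xi_k(r)=a_r$, and for $v\ne r$,
$$\sum_k\xi_k(v)=(a_v-\rho a_{p(v)})_+\le\|f_v-C_{v\,p(v)}f_{p(v)}\| .$$
So (5) gives $\sum_k\eta_k^2\le1$.

The expected number of children is at most $q+1$ at the root and at most $q$ elsewhere. Minkowski's inequality and $q\rho^2=1$ yield

$$
\beta_k\le\rho\big(q\beta_{k-1}^2+b_{k-1}(r)^2\big)^{1/2}+\eta_k\le\beta_{k-1}+\eta_{k-1}+\eta_k .
$$

Thus $\beta_k\le2\sum_{j\le k}\eta_j$, and the discrete Hardy inequality gives $\sum_k\beta_k^2/(k+1)^2\le16$. If $a_v\in J_k$, then $\ell_v\ge k+1$ and $b_{k+1}(v)\ge\rho(1-\rho)a_v$. This proves (6).

We now separate $s$ from $t$ by a logarithmic cutoff. Let $L=\log n/(4\log(1/\rho))$. If $\ell_s\ge\sqrt L$, then $a_s\le\rho^{\sqrt L-1}\le C/\log L$, as required. So assume $\ell_s<\sqrt L$, and let $U$ be the connected component of $s$ in $\{v:\ell_v<L\}$. By (6),
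$$|U|\le CL^2\rho^{-2L}=CL^2\sqrt n\le n .$$
Therefore $t\notin U$.

Set $\zeta_v=1-\log\ell_v/\log L$ on $U$, and $\zeta_v=0$ elsewhere. Then $\zeta_s\ge\frac12$, and $\langle\zeta^2f,Kf\rangle=0$ because $\zeta_t=0$. Lemma 2(c) and an expansion of $\langle\zeta f,K\zeta f\rangle-\langle\zeta^2f,Kf\rangle$ give

$$
\frac{a_s^2}4\le\langle\zeta f,K\zeta f\rangle
=-\sum_{(u,v)\in E}(\zeta_u-\zeta_v)^2\langle f_u,K_{uv}f_v\rangle
\le C\sum_{(u,v)\in E}\mu_{uv}\,a_ua_v(\zeta_u-\zeta_v)^2 .
$$

Consider an edge with $\ell_u\le\ell_v<\infty$. Every outside neighbor of $U$ has $\ell\ge L$, so $|\zeta_u-\zeta_v|\le(\ell_v-\ell_u)/(\ell_u\log L)$. Also $a_v=a_u\rho^{\ell_v-\ell_u}$, and $x^2\rho^x$ is bounded for $x\ge0$. The edge therefore contributes at most $C\mu_{uv}a_u^2/(\ell_u\log L)^2$. Summing, with $D_u\le D$ and (6), gives $a_s\le C/\log L$. $\square$

Lemmas 3, 4 and 5 together prove the upper bound in Theorem 1(b).

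## 4 Spurious dependence above the threshold

We use weights that the estimator's own objective selects. At $\hat\theta$, the lower bound on the log likelihood in [13] equals
$$-\sum_sH(\bar P_s)+\sum_{(s,t)}\mu_{st}I(\bar P_{st}).$$
It is maximized exactly by mixtures of Chow–Liu trees [3], the spanning trees of largest total mutual information. We take the uniform mixture of these trees.

**The model:** Let $q\ge2$ and $h\ge1$ be integers. Take two complete $q$-ary trees of depth $h$, with roots $t$ and $s$. Join each leaf $u$ of the first tree to its mirror image $u'$ in the second. For each such pair, add a new node $v$ adjacent to $u$ and $u'$. The graph is planar, its degrees are at most $D=q+1$, and its roots are at distance $2h+1$.

The two trees carry independent $\pm1$ spin configurations. Each root is unbiased, and each child copies its parent with probability $(1+\rho)/2$. Given the trees, the spins $x_v$ are independent with means $\frac\rho2(x_u+x_{u'})$.

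This is an Ising model on the graph. Indeed, $p(x_v\mid x_u,x_{u'})\propto e^{Jx_v(x_u+x_{u'})}$ with $\tanh2J=\rho$, and the normalizer is a function of $x_ux_{u'}$. We let $\bar P$ be its exact marginals.

**The weights:** The correlation is $\rho$ on the edges of the two trees, $\rho/2$ on $(u,v)$ and $(u',v)$, and zero on $(u,u')$. A Chow–Liu tree therefore consists of both trees, both edges at one node $v$, and one edge at every other $v$. The weights of the three kinds of edges are, respectively,

$$
1,\qquad w=\tfrac12(1+q^{-h}),\qquad 0 .
$$

After observing $x_t=+1$, the true posterior mean of $x_s$ is zero. In each Chow–Liu tree it is $\rho^{2h+2}/4$. The following theorem describes their mixture.

**Theorem 3.** *Add the evidence $\tau x_t$, where $\tau\ge0$, and let $m_i$ denote the resulting TRW mean of $x_i$. Then $m_s$ is nonnegative and nondecreasing in $\tau$, and*

$$
\operatorname{artanh}m_s\ge\frac{m_t-m_s}{5\sigma_h},\qquad
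\sigma_h=\sum_{k=1}^h\kappa^{-2k}+\gamma^{-2}\kappa^{-2h}, \tag{7}
$$

*where $\gamma>0$ depends only on $\rho$. Consequently, the limit $m^*$ of $m_s$ as $\tau\to\infty$ satisfies*

$$
m^*\ge\min\Big\{\frac12,\frac1{20\sigma_h}\Big\}\qquad\text{and}\qquad m^*\ge1-\sqrt{5\sigma_h}. \tag{8}
$$

*Proof.* The idea is to compare the two trees through the Kesten–Stigum statistic
$$W=(q\rho)^{-h}\sum_{\text{leaves }i}x_i ,$$
which is an unbiased estimate of the root spin.

*Step 1: signs.* In the basis of standardized spins, $C_{ij}$ is the correlation coefficient under $T_{ij}$. By (2), it is positive on every edge of positive weight. So $K$ is positive definite with nonpositive off-diagonal entries, and such a matrix has an entrywise nonnegative inverse. All means vanish at $\tau=0$. They are therefore nonnegative and nondecreasing in $\tau$.

*Step 2: reduction to two tilted trees.* Write $M_{ij}(x)\propto e^{y_{i\to j}x}$ and $m_i=\tanh z_i$. Let $c_{ij}$ be the correlation under $\bar P_{ij}$. Equations (3) become

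$$
z_i=\tau\mathbf 1_{i=t}+\sum_j\mu_{ij}\,y_{j\to i},\qquad
y_{i\to j}=\operatorname{artanh}\big(c_{ij}\tanh(z_i-y_{j\to i})\big).
$$

By uniqueness of the optimum and symmetry, all triples $(u,v,u')$ carry the same messages. Denote them by
$$y=y_{u\to v},\qquad y'=y_{u'\to v},\qquad a=y_{v\to u},\qquad a'=y_{v\to u'},$$
and put $\lambda=w(q\rho)^ha$ and $\lambda'=w(q\rho)^ha'$.

Within each tree the weights equal one, so the equations are those of exact belief propagation. The pseudomarginals on the first tree are thus the marginals of its true law tilted by $e^{\tau x_t+\lambda W}$. Those on the second tree come from the tilt $e^{\lambda'W}$. Write $\mathbb E_1$ and $\mathbb E_2$ for the two tilted expectations. Then

$$
\mathbb E_1W=\rho^{-h}m_u,\qquad \mathbb E_2W=\rho^{-h}m_{u'} .
$$

The quantity $\mathbb E_2W$ is odd and strictly increasing in $\lambda'$. Since $m_{u'}\ge0$, we get $\lambda'\ge0$.

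*Step 3: the two estimates must nearly agree.* Let $\varphi(x)=\operatorname{artanh}(\frac\rho2\tanh x)$. We have

$$
a=\varphi(z_v-y),\quad a'=\varphi(z_v-y'),\quad y=\varphi(z_u-a),\quad y'=\varphi(z_{u'}-a'),
$$

and $z_v=w(y+y')$. The first two arguments of $\varphi$ sum to $(2-1/w)z_v\ge0$. Since $\varphi$ is odd and increasing, $a\ge-a'$, and hence $\lambda\ge-\lambda'$.

Every message has modulus at most $\operatorname{artanh}\rho$. Each of the four arguments above is a sum of two messages with coefficients in $[-1,1]$, so it has modulus at most $2\operatorname{artanh}\rho$. Let $\gamma>0$ be the least slope of $\varphi$ on this range. By the mean value theorem, there are $\gamma_1,\gamma_2\in[\gamma,\rho/2]$ with

$$
a'-a=\gamma_1(y-y'),\qquad y-y'=\gamma_2(z_u-z_{u'}+a'-a).
$$

It follows that
$$z_u-z_{u'}=\Big(\frac1{\gamma_1\gamma_2}-1\Big)(a'-a)\le2\gamma^{-2}a' .$$
The function $\tanh$ is increasing and 1-Lipschitz, and $w\ge\frac12$. Therefore

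$$
\mathbb E_1W-\mathbb E_2W\le2\gamma^{-2}\rho^{-h}a'\le4\gamma^{-2}\kappa^{-2h}\lambda'. \tag{9}
$$

*Step 4: each estimate tracks its root.* Under the untilted law of a tree with root $o$,

$$
W-x_o=\sum_{k=1}^h(q\rho)^{-k}\sum_{i\text{ at depth }k}\big(x_i-\rho\,x_{p(i)}\big)
$$

is a sum of martingale differences. Put $\nu=\sum_{k=1}^h\kappa^{-2k}$ and
$$\psi_\pm(\ell)=\log\mathbb E\big[e^{\ell(W-x_o)}\mid x_o=\pm1\big].$$
Jensen's inequality and Hoeffding's lemma give $0\le\psi_\pm(\ell)\le\nu\ell^2/2$. By convexity, comparison with the chord from $\ell$ to $2\ell$ gives $|\psi_\pm'(\ell)|\le2\nu|\ell|$.

Now $\mathbb E_1W-m_t$ is a weighted average of $\psi'_+(\lambda)$ and $\psi'_-(\lambda)$. Since $\lambda\ge-\lambda'$, it is at least $-2\nu\lambda'$. Similarly, $\mathbb E_2W-m_s\le2\nu\lambda'$. Together with (9), these bounds give

$$
m_t-m_s\le4\sigma_h\lambda' .
$$

*Step 5: conclusion.* Inequality (7) is immediate if $m_t\le m_s$. Otherwise, put $\ell=(m_t-m_s)/(4\sigma_h)$. Then $0<\ell\le\lambda'$ and $\nu\ell\le\frac14$. By the FKG inequality, the mean of the root is nondecreasing in the tilt. Hence

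$$
\operatorname{artanh}m_s\ge\ell+\tfrac12\big(\psi_+(\ell)-\psi_-(\ell)\big)\ge\ell-\tfrac14\nu\ell^2\ge\tfrac{15}{16}\,\ell ,
$$

which implies (7).

The messages are bounded, so $m_t\to1$ as $\tau\to\infty$. Since $\operatorname{artanh}m\le m/(1-m)$, we obtain $(1-m^*)^2\le5\sigma_hm^*$. Both bounds in (8) follow. $\square$

*Proof of the lower bounds in Theorem 1.* Comparing large $\tau$ with $\tau=0$ shows that $\Lambda_n\ge m^*$ whenever $2h+1\ge n$. For $\kappa<1$ we have $\sigma_h=O(\kappa^{-2h})$, and for $\kappa=1$ we have $\sigma_h=O(h)$. In these two cases, take $h=\lceil n/2\rceil$ in (8). For $\kappa>1$, let $h\to\infty$, so that $\sigma_h\to1/(\kappa^2-1)$. $\square$

For $\kappa>1$, the second bound in (8) gives

$$
\liminf_{h\to\infty}m^*\ge1-\sqrt{5/(\kappa^2-1)} .
$$

For any fixed $\rho$, however small, the right side tends to one as $D$ grows. The procedure then becomes nearly certain of a fair coin after seeing another coin that is independent of it.

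## 5 Consequences for bias and the choice of weights

**First-order bias:** It was observed in [13] that the first-order bias is the difference between the Fisher information and the Hessian of the TRW bound. In the model of Section 4, the $(s,t)$ entry of the Fisher information is zero. Lemma 4 gives $dm_t/d\tau\ge(1-\rho^2)/(1+\kappa)^2$ at $\tau=0$. Dividing (7) by $\tau$ and letting $\tau\to0$, we find that the corresponding Hessian entry satisfies

$$
\frac{dm_s}{d\tau}\Big|_{\tau=0}\ge\frac{1-\rho^2}{(1+\kappa)^2(1+5\sigma_h)} .
$$

For $\kappa>1$, the discrepancy between the two matrices therefore need not decay with distance.

**Safe weights:** The conditions $\sum_t\mu_{st}\le D$, for some $2\le D<1+\rho^{-2}$, are linear in the weights and can be read from the data. The fitted likelihood bound is also linear in the weights. Whenever these conditions are feasible, a linear program over the spanning tree polytope gives the best likelihood bound subject to them, and Theorem 2 applies to the result. Theorem 3 shows that maximizing the bound without them can produce spurious dependence.

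**Grids:** With $D=2$ we have $\kappa=\rho<1$ at every coupling strength. This case includes all automorphism-invariant weights on vertex-transitive graphs, for which $D_s=2-2/|V|$. It also includes the rectangular grid, weighted by the average of its row-wise and column-wise serpentine paths.

On the grid, suppose that $\delta$ and $\delta'$ agree at all nodes at distance less than $n$ from $s$, and are otherwise arbitrary. Let $B$ be the set of at most $4n$ nodes at distance exactly $n$. Once the pseudomarginals on $B$ are fixed, the optimum inside does not depend on the evidence outside. The path argument of Lemma 3 therefore applies with this $B$, and gives

$$
\|T_s(\delta)-T_s(\delta')\|_1\le\frac{4\pi\sqrt n}{(1-\rho)^2}\,\rho^n .
$$

In contrast, the estimator based on ordinary belief propagation corresponds to $\mu_{st}=1$ in (4). On a square torus with unbiased spins and edge correlation $\rho$, the constant vector then has eigenvalue $(1-3\rho)/(1+\rho)$. Its response diverges at $\rho=1/3$, an instance of the known loss of convexity of the Bethe free energy [5, 14]. This difference is consistent with the grid experiments in [13].

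## 6 Discussion

We have determined when pseudo-moment matching followed by TRW inference keeps the influence of an observation local, and found the exact worst-case rate below the threshold. The results concern the optimum of the variational problem, so they apply to any algorithm that computes it. The upper bounds use the edge parameters only through the cross-ratios of $e^{\hat\theta_{st}/\mu_{st}}$. They therefore cover arbitrary TRW problems, with $\rho_{st}=\tanh(|\theta_{st}|/\mu_{st})$ in the Ising case.

The threshold is a worst-case statement, and a particular graph may remain local beyond it. Two gaps remain. Our lower bounds are proved only for integer $D$. At $\kappa=1$ we have shown that influence vanishes, but we have located its rate only between $1/n$ and $1/\log\log n$.
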